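# Nonparametric Causal Effects Without Auxiliary Variables: Generic Identifiability and the Unconfounded Rate under Sharp-Edged Treatment Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an entire dose–response curve be learned from the treatment–outcome pair alone when the confounders are latent? We study the model $T=U+\epsilon$, $O=h(T)+W$. The curve $h$ is an unknown continuous function, $(U,W)$ carries the influence of any number of latent confounders, and the unobserved noise $\epsilon$ is independent of $(U,W)$. We assume that the support of $U$ is a compact interval, that the law of $W$ varies continuously with $U$, and that $\epsilon$ has a smooth positive density on a compact interval whose length is known within a factor less than two.

Suppose that $W$ is complete for $U$, and that the noise density is either known or satisfies a separation condition. We prove that $h$, up to a constant, is an isolated solution and depends on the observed distribution in a Lipschitz way. Whenever it is the only solution, it can be estimated from $N$ observations at rate $N^{-\beta/(2\beta+1)}$, provided the curve and the confounding are $\beta$-smooth. This is the minimax rate of regression without confounding. Within any Hölder ball, uniqueness holds for an open dense set of confounding mechanisms; for unknown noise, this statement also needs a regular density for $U$. We give an explicit sufficient condition for uniqueness as well. Competing models may be confounded arbitrarily throughout.

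## 1. Introduction

An observational study of a continuous treatment usually aims at its dose–response curve. When confounders are latent, the standard routes to this curve pass through a third observed variable, such as an instrument or a proxy. Li, Kwok, Guo and Liu (2026) asked what remains possible without one. For linear structural causal models (SCMs), they tie identifiability of the slope to a contrast in Gaussianity between the treatment noise and the confounders, and they count the feasible slopes when the contrast is absent. Their appendix allows nonlinear confounding but retains a constant slope and an exact Gaussianity assumption. They leave the general nonlinear problem open.

Passing from a slope to a curve raises two difficulties. The unknown is infinite-dimensional, so there is room for whole families of equivalent solutions. Moreover, identifiability may be of little statistical use. One of the estimators of Li et al. (2026) converges logarithmically even for a slope, and nonparametric instrumental regression is ill-posed even when the instrument is observed (Hall & Horowitz, 2005).

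We show that both difficulties can be overcome when the treatment is bounded and its noise is *edged*: the density is smooth and positive on an interval and jumps to zero at both ends. Uniform and truncated Gaussian noises are examples. Under Assumptions 1 and 2 of Section 2.2, we prove the following.

1. Suppose the outcome error is complete for the confounded part of the treatment, and the noise law is known or separated from the confounding. Then the true curve is an isolated solution, and recovering it locally is a well-posed problem (Theorem 1).

2. Suppose the outcome error is a bounded term plus Gaussian noise whose variance is strictly monotone in the confounded part of the treatment. Then the curve is identifiable, even if the noise law is unknown (Theorem 2).

3. Suppose the noise law is known, or the two components of the treatment satisfy an explicit marginal condition. Then completeness and identifiability hold for a dense set of confounding mechanisms (Theorem 3).

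4. Under the conditions of item 1 and $\beta$-smoothness, an identifiable curve can be estimated at rate $N^{-\beta/(2\beta+1)}$. Both conclusions survive small changes in the confounding. In the setting of item 3, they therefore hold on an open dense set for each Hölder ball (Theorem 4 and Corollary 1).

The mechanism is easiest to see for uniform noise on $[0,1]$. The fractional part of $T$ is then independent of all confounders, so it is an instrument computed from the treatment itself. Given this instrument, $T$ takes only finitely many values. The usual smoothing integral equation of instrumental regression thus becomes a family of finite systems, which can be inverted without losing derivatives. For a general edged noise, this picture remains valid at high frequencies, and that turns out to suffice.

## 2. Preliminary

### 2.1. Analytic Foundations

Fix a compact interval $J$, and extend functions on $J$ by zero. Let $\gamma$ be the sum of a unit mass at $0$ and the standard Gaussian law, and let $\mathcal H=L^2(\gamma)$. Functions in this subsection may be complex-valued or $\mathcal H$-valued, and $|\cdot|$ denotes the modulus or the norm of $\mathcal H$. Note that $|y(0)|\le |y|$ for $y\in\mathcal H$. The positive constants $c,C$ may change between occurrences. All lemmas are proved in Appendix A.

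**§ Divisibility**

For a compactly supported integrable function or finite measure $f$, write $M_f(z)=\int e^{zt}f(dt)$, $z\in\mathbb C$.

**Definition 1.** (Divisibility) A compactly supported density $\nu$ *divides* $f$ if $M_f/M_\nu$ is entire.

Let $\Psi_\nu$ be the countable set of functions $t^ke^{zt}$ such that $z$ is a zero of $M_\nu$ of multiplicity greater than $k$. We use three properties.

1. $\nu$ divides $f$ if and only if $\int\psi f=0$ for every $\psi\in\Psi_\nu$.
2. $\nu$ divides $\nu*\lambda$ for every compactly supported measure $\lambda$. Translating $f$ does not affect divisibility.
3. Suppose holomorphic functions $D_n$ tend to $D$, and $M_{\nu_n}$ tends to $M_\nu$, locally uniformly on an open set. If every $D_n/M_{\nu_n}$ is holomorphic there, so is $D/M_\nu$. This follows from the maximum principle on small circles avoiding the zeros of $M_\nu$.

**§ Edged Densities**

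**Definition 2.** (Edged) Fix $B\ge1$. A density $\nu$ is *edged* if it is supported on $[0,\ell]$ with $1/B\le\ell\le B$, and on that interval $1/B\le\nu\le B$, $|\nu'|\le B$, and $\nu'$ is $B$-Lipschitz. Its *width* is $\ell$ and its *tilt* is $x=\ell^{-1}\log(\nu(0)/\nu(\ell))$.

By the Arzelà–Ascoli theorem, the edged densities form a compact subset of $L^1$, on which width and tilt are continuous. For an edged $\nu$, put
$$\zeta_j=x+\frac{2\pi ij}{\ell}\quad(j\in\mathbb Z),\qquad (\Pi_\nu f)(t)=\sum_{k\in\mathbb Z}e^{x(t+k\ell)}f(t+k\ell)\quad(0\le t<\ell).$$

**Lemma 1.** *There are $C$ and $j_0$, depending only on $B$ and $J$, such that the following hold for every edged $\nu$ and every $f\in L^2(J)$.*

*(a) For $|j|>j_0$, $M_\nu$ has a zero $z_j$ with $|z_j-\zeta_j|\le C/|j|$.*

*(b) $\sum_j|M_f(\zeta_j)|^2=\ell\|\Pi_\nu f\|_2^2\le C\|f\|_2^2$, and $|M_f(z_j)-M_f(\zeta_j)|\le C\|f\|_1/|j|$ for $|j|>j_0$.*

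*(c) If $\nu$ divides $f$, then $\|\Pi_\nu f\|_2\le C\|f\|_1$.*

**Lemma 2.** *Let $\nu,\tilde\nu$ be edged, with widths $\ell,\tilde\ell$.*

*(a) If $\nu$ divides a scalar $f\in L^1$ supported in $[0,\ell]$, then $f$ is a constant multiple of $\nu$.*

*(b) If $\tilde\nu$ divides $\nu$ and $\ell<2\tilde\ell$, then $\tilde\nu=\nu$.*

### 2.2. Problem Setting

Let $L$ be a vector of latent confounders of any dimension. With $U=f_T(L)$ and $W=f_O(L,\epsilon_O)$, consider the SCM
$$T=U+\epsilon,\qquad O=h(T)+W,\qquad \epsilon\perp\!\!\!\perp(U,W).\tag{1}$$
Only $(T,O)$ is observed. The effect of moving the treatment from $t$ to $t'$ is $h(t')-h(t)$, so the target is $h$ up to a constant.

Fix a closed set $\mathcal N$ of edged densities in which the ratio of any two widths is less than two.

**Assumption 1.** $T$ takes values in $J$, $h$ is continuous on $J$, and $\epsilon$ has a density $\nu\in\mathcal N$.

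> **Remark.** If $\mathcal N=\{\nu\}$, the noise law is known, although its realizations are not. At the other extreme, $\mathcal N$ may contain all edged densities with width in $[\ell_0,1.9\ell_0]$.

We call an SCM of the form (1) *admissible* if it satisfies Assumption 1. Competing SCMs, marked by a tilde, need only be admissible. All further assumptions and conditions concern the true SCM.

**Assumption 2.** The law $\mu$ of $U$ has support $I=[u_-,u_+]$ with $u_-<u_+$. The conditional law $\kappa(\cdot|u)$ of $W$ given $U=u$ is weakly continuous in $u\in I$.

We call $\kappa$ the *kernel* and write $\phi(s|u)$ for its characteristic function. No moments of $W$ are assumed. The density $p=\nu*\mu$ of $T$ is at most $B$. It is bounded below on compact subsets of $S=(u_-,u_++\ell)$ and vanishes outside $\bar S$.

We say that $h$ is *identifiable* if $h-\tilde h$ is constant on $S$ for every admissible SCM with the same law of $(T,O)$. We measure errors by
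$$\operatorname{err}(h,\tilde h)=\min_{a\in\mathbb R}\|(h-\tilde h-a)\,p\|_2 .$$
This controls the ordinary $L^2$ error, modulo constants, on each compact subinterval of $S$.

Define
$$F(t,s)=\mathbb E[\nu(t-U)e^{isW}],\qquad Q(t,s)=e^{ish(t)}F(t,s)=p(t)\,\mathbb E[e^{isO}\mid T=t],$$
and regard both as $\mathcal H$-valued functions of $t$. The function $Q$ encodes the observed law. Since
$$M_F(z)=M_\nu(z)H(z),\qquad H(z)=\big(s\mapsto\mathbb E[e^{zU+isW}]\big),$$
the noise density divides $F$. Hence, for any competitor and $d=h-\tilde h$,
$$\tilde\nu\ \text{ divides }\ \tilde F=e^{isd}F+E,\qquad\text{where }\ \|E\|_2=\|Q-\tilde Q\|_2.\tag{2}$$

## 3. Identifiability and Estimation

Assumptions 1 and 2 are in force except in Proposition 1.

### 3.1. Identifiability

**§ Conditions 1 and 2: Isolated and Stable**

**Condition 1.** (Completeness) The only complex measure $\lambda$ on $I$ with $\int\kappa(\cdot|u)\,\lambda(du)=0$ is $\lambda=0$.

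> **Remark.** This is identifiability of mixtures in the sense of Teicher (1961). It resembles the completeness required of a proxy, but here it concerns the unobserved outcome error. It holds, for example, if $W$ is a continuous injective function $g(U)$ plus any independent error. In that case the entire function $\int e^{isg}d\lambda$ must vanish near $s=0$, which forces $\lambda=0$.

**Condition 2.** (Known or separated noise) Either $\mathcal N=\{\nu\}$, or $M_\mu$ and $M_\nu$ have no common zero and, for some $A$,
$$|H(z)|\le A|M_\mu(z)|\quad\text{on }\ \Omega_A=\{z:|\operatorname{Re}z-x|\le1/A,\ |\operatorname{Im}z|\ge A\}.\tag{3}$$

The next lemma gives a simple way to verify (3).

**Lemma 3.** *Suppose $U-u_-$ has an edged density whose tilt differs from $x$. There is $A_0\ge2$ such that every Lipschitz function $k$ on $I$, scalar or $\mathcal H$-valued, satisfies $|\mathbb E[k(U)e^{zU}]|\le C_k|M_\mu(z)|$ on $\Omega_{A_0}$. In particular, (3) holds for some $A$ if $u\mapsto\phi(\cdot|u)\in\mathcal H$ is Lipschitz.*

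Keep $\mu$, $\nu$ and $A$ fixed. Let $\mathcal K$ be the set of all weakly continuous kernels if the noise is known, and the set of those satisfying (3) otherwise. It is convex. We give it the metric $\sup_u|\phi_1(\cdot|u)-\phi_2(\cdot|u)|$.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. There are $\rho,C>0$ and a neighborhood $\mathcal U$ of $\kappa$ in $\mathcal K$ with the following property. Take any SCM with marginals $\mu,\nu$, a kernel in $\mathcal U$, and a continuous curve $h$. Every admissible competitor for which $h-\tilde h$ has oscillation at most $\rho$ on $S$ satisfies*
$$\operatorname{err}(h,\tilde h)\le C\|Q-\tilde Q\|_2.\tag{4}$$
*In particular, the true curve is an isolated solution modulo constants.*

**Intuition.** A rapidly oscillating change in $h$ is detected by folding the treatment modulo $\ell$. A slowly varying change is detected by the exact zeros of $M_\nu$. Compactness joins the two regimes into one inequality.

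For $t\in S$, let $\pi_t(du)=\nu(t-u)\mu(du)/p(t)$ be the law of $U$ given $T=t$, and define the bounded function
$$\Phi(t)=\Big(s\mapsto is\int\phi(s|u)\,\pi_t(du)\Big)\in\mathcal H .$$
Completeness enters through the following lemma.

**Lemma 4.** *Suppose Condition 1 holds.*

*(a) If $g\in L^2(S)$ and an edged $\tilde\nu$ divides $g\Phi$, then for $\mu$-almost every $u$ the function $(g/p)\,\nu(\cdot-u)$ is integrable and divisible by $\tilde\nu$.*

*(b) There is $c>0$ such that, for all $\tilde\ell$ sufficiently close to $\ell$, all $t$, and all complex $a_k$,*
$$\Big|\sum_k a_k\Phi(t+k\tilde\ell)\Big|^2\ge c\sum_k|a_k|^2,$$
*where the sums run over the integers $k$ with $t+k\tilde\ell\in S$.*

*Proof of Theorem 1.* Suppose the theorem fails. Then there are SCMs with kernels $\kappa_n\to\kappa$, and competitors with noises $\nu_n$, such that $d_n=h_n-\tilde h_n$ has oscillation at most $1/n$ on $S$ and
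$$\eta_n:=\operatorname{err}(h_n,\tilde h_n)>n\|Q_n-\tilde Q_n\|_2 .$$
Move a constant between $\tilde h_n$ and $\tilde W_n$ so that $\int d_np^2=0$. Then $|d_n|\le1/n$ on $S$ and $\eta_n=\|d_np\|_2\to0$.

Put $g_n=d_np/\eta_n$ and $G_n=g_n\Phi$. Along a subsequence, $\nu_n\to\tilde\nu\in\mathcal N$ and $g_n$ converges weakly in $L^2$ to some $g$ with $\int gp=0$. Put $G=g\Phi$. For fixed $z$, the map $f\mapsto M_{f\Phi}(z)$ is Hilbert–Schmidt from $L^2(S)$ to $\mathcal H$, hence compact. The functions $M_{G_n}$ are also locally uniformly bounded. Therefore
$$M_{G_n}\to M_G\quad\text{locally uniformly in the norm of }\mathcal H.\tag{5}$$

*Part 1: Linearization.* Let $\Phi_n$ be defined from $\kappa_n$. Characteristic functions are bounded and $\gamma$ has a fourth moment, so $\kappa_n\to\kappa$ implies $\sup_t|\Phi_n(t)-\Phi(t)|\to0$. Moreover,
$$isd_nF_n=\eta_ng_n\Phi_n,\qquad |(e^{isd_n}-1-isd_n)F_n(t,s)|\le \frac{s^2}{2n}\,\eta_n|g_n(t)| .$$
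Thus (2) gives
$$\nu_n\ \text{ divides }\ \tilde F_n/\eta_n=F_n/\eta_n+G_n+e_n,\qquad\|e_n\|_2\to0.\tag{6}$$

In particular $\tilde F_n\to F$. By Property 3, $\tilde\nu$ divides $F$, hence also $p\Phi=isF$. Lemma 4(a) shows that $\tilde\nu$ divides $\nu$, and Lemma 2(b) gives $\tilde\nu=\nu$.

*Part 2: Removing the large term.* Let $z_{n,j}$ and $\zeta_{n,j}$ be the points of Lemma 1 for $\nu_n$. We claim that, for some fixed $j_1$,
$$\nu\text{ divides }G,\qquad\text{and}\qquad\sum_{|j|>j_1}|M_{G_n}(z_{n,j})|^2\to0.\tag{7}$$
Lemma 1(b) gives $\sum_{|j|>j_0}|M_{e_n}(z_{n,j})|^2\le C\|e_n\|_2^2\to0$. If the noise is known, then $\nu_n=\nu$ divides $F_n$. It therefore divides $G_n+e_n$, and (7) follows.

Otherwise, we use the coordinate $s=0$, where $F_n$ equals $p$ and $G_n$ vanishes. A superscript $0$ denotes this coordinate. For large $n$ and $|j|>j_1$, the zero $z=z_{n,j}$ lies in $\Omega_A$. By (6), $M_p(z)/\eta_n=-M^0_{e_n}(z)$. By (3), $|M_{F_n}(z)|\le A|M_p(z)|$. Using (6) again,
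$$|M_{G_n}(z)|\le(1+A)|M_{e_n}(z)|,$$
which proves the second claim in (7).

On the open set $\{M_\mu\ne0\}$, the functions $\Lambda_n=H_n/M_\mu$ are holomorphic and locally uniformly bounded, and $M_{F_n}=\Lambda_nM_p$. Hence
$$M_{G_n}+M_{e_n}-\Lambda_nM^0_{e_n}=\big(M_{\tilde F_n}-\Lambda_nM^0_{\tilde F_n}\big)/\eta_n .$$
The right side divided by $M_{\nu_n}$ is holomorphic, and the left side tends to $M_G$. By Property 3, $M_G/M_\nu$ is holomorphic on $\{M_\mu\ne0\}$. This set contains every zero of $M_\nu$, which proves the first claim.

*Part 3: The weak limit vanishes.* By (7), Lemma 4(a) and Lemma 2(a), the function $g/p$ is almost everywhere constant on $[u,u+\ell]$ for $\mu$-almost every $u$. Such $u$ are dense in $I$, so $g/p$ is almost everywhere constant on $S$. Since $\int gp=0$, we obtain $g=0$.

*Part 4: No mass escapes to high frequencies.* Lemma 4(b), integrated over one period, gives $\|\Pi_{\nu_n}G_n\|_2\ge c\|g_n\|_2=c$ for large $n$. By Lemma 1(b), for every $m>j_1$,
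$$c\le\sum_j|M_{G_n}(\zeta_{n,j})|^2\le\sum_{|j|\le m}|M_{G_n}(\zeta_{n,j})|^2+2\sum_{|j|>m}|M_{G_n}(z_{n,j})|^2+\frac Cm .$$
As $n\to\infty$, the first sum on the right tends to zero by (5) and Part 3, and the second does so by (7). Thus $c\le C/m$ for every large $m$, a contradiction. $\square$

> **Remark.** Isolation cannot always be improved to uniqueness. If $U$ and $\epsilon$ are uniform on $[0,1]$ and $W=bU+\epsilon_O$ with $b\neq0$, exchanging their roles makes $h(t)+bt$ feasible. This is the exchange in Theorem 3 of Li et al. (2026). Theorem 1 does imply that, modulo constants, at most countably many curves are compatible with a given distribution among SCMs satisfying its hypotheses, because a discrete subset of a separable metric space is countable.

**§ Condition 3: Identifiable**

**Condition 3.** $W=V+\sigma(U)Z$, where $V$ is bounded, $(U,V)$, $Z$ and $\epsilon$ are independent, $Z$ is standard Gaussian, and $\sigma$ is continuous, positive and strictly monotone on $I$.

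**Theorem 2.** *Suppose Condition 3 holds. Then $h$ is identifiable.*

**Intuition.** Weighting by a large exponential of the outcome error singles out one end of $I$. This determines the curve on one noise-width. Divisibility then prevents a competing curve from ever departing from it.

*Proof.* Reflecting the treatment if necessary, assume that $\sigma$ is decreasing. Consider an admissible competitor with the same observed law, and let $d=h-\tilde h$. For real $\theta$, put
$$\mu_\theta(du)=\mathbb E[e^{\theta W}\mid U=u]\,\mu(du)=e^{\theta^2\sigma^2(u)/2+O(|\theta|)}\mu(du),\qquad F_\theta=\nu*\mu_\theta .$$
The pair $(\tilde T,\tilde W)$ has the law of $(T,W+d(T))$. Hence $e^{\theta d}F_\theta$ is the convolution of $\tilde\nu$ with a finite positive measure. Let $f_\theta$ be this function normalized to a probability density. Then $f_\theta\le B$.

*Part 1: The first window.* Let $S_0=[u_-,u_-+\ell]$. For each small $\delta>0$, the fraction of $\mu_\theta$ outside $[u_-,u_-+\delta]$ is at most $e^{-c\theta^2}$ for large $|\theta|$. Since $d$ is bounded and $f_\theta\le B$, the mass of $f_\theta$ outside $S_0$ tends to zero. In the interior of $S_0$, the functions $F_\theta/\mu_\theta(I)$ converge boundedly to the positive function $\nu(\cdot-u_-)$.

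Consequently, every weak limit of $f_\theta$ as $\theta\to+\infty$ is supported on the maximizers of $d$ over $S_0$. Such a limit is a convolution of $\tilde\nu$ with a probability measure, so the maximizers contain an interval of length $\tilde\ell>\ell/2$. Letting $\theta\to-\infty$ gives the same conclusion for the minimizers. The two intervals intersect, so $d$ is constant on $S_0$. Normalize this constant to zero.

It follows that $f_\theta\to\nu(\cdot-u_-)$ in $L^1$. Thus $\tilde\nu$ divides $\nu$, and $\tilde\nu=\nu$ by Lemma 2(b).

*Part 2: Propagation.* Suppose $d$ does not vanish on all of $S$, and let $t_0=\inf\{t\in S:d(t)\neq0\}$ and $u_0=t_0-\ell\in[u_-,u_+)$. The function $k_\theta=(e^{\theta d}-1)F_\theta$ is divisible by $\nu$ and vanishes to the left of $t_0$.

Fix $0<\delta<\min(\ell,u_+-u_0)$ and let $\theta\to+\infty$. For $t>t_0+\delta$,
$$|k_\theta(t)|\le\exp\big(\theta^2\sigma^2(u_0+\delta)/2+O(\theta)\big).$$
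On some subinterval of $(t_0,t_0+\delta/2)$, $|d|$ is bounded below. There, the contribution of $u\in(u_0+\delta/2,u_0+3\delta/4)$ gives
$$|k_\theta(t)|\ge\exp\big(\theta^2\sigma^2(u_0+3\delta/4)/2-O(\theta)\big).$$
So all but a vanishing fraction of the $L^2$ norm of $k_\theta$ lies in $[t_0,t_0+\delta]$, an interval shorter than one period. Lemma 1(c) and the Cauchy–Schwarz inequality yield
$$(c-o(1))\|k_\theta\|_2\le\|\Pi_\nu k_\theta\|_2\le C\|k_\theta\|_1\le(C\sqrt\delta+o(1))\|k_\theta\|_2,$$
with $c,C$ independent of $\delta$. For small $\delta$ this is impossible. $\square$

Theorem 2 uses neither Condition 1 nor Condition 2. The next lemma shows that Condition 1 does hold in a natural special case.

**Lemma 5.** *If Condition 3 holds with $V=g(U)$ for a continuous $g$, then Condition 1 holds.*

**§ Generic Confounding: Identifiable**

**Theorem 3.** *Suppose either that the noise is known, or that $\mu$ is as in Lemma 3, $M_\mu$ and $M_\nu$ have no common zero, and $A\ge A_0$. Then the kernels that satisfy Condition 1 and make every continuous $h$ identifiable are dense in $\mathcal K$. They are dense even in total variation, uniformly in $u$.*

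**Intuition.** An arbitrarily small contamination makes the kernel complete even when its members may be translated. No nonconstant change in the curve can then be hidden.

*Proof.* Fix $\kappa\in\mathcal K$. Let $(r_j)$ list the functions $((u-u_-)/(u_+-u_-))^k$, $k\ge0$, each infinitely often. Choose $q_j>0$ with $\sum_jq_j\le1$. The laws $\kappa(\cdot|u)$ are uniformly tight, so there are $b_1\ge1$ and $b_{j+1}\ge2b_j$ with $\sup_u\kappa((b_j/2,\infty)|u)\le q_j/j$. Define
$$\kappa_*(\cdot|u)=\delta_0+\sum_jq_jr_j(u)(\delta_{b_j}-\delta_0),\qquad\kappa_\eta=(1-\eta)\kappa+\eta\kappa_*\quad(0<\eta\le1).$$
If the noise is unknown, Lemma 3 bounds the left side of (3) for $\kappa_*$ by $\sqrt2\,(1+2\sum_jq_jC_{r_j})|M_\mu|$. Choosing the $q_j$ small therefore ensures $\kappa_*\in\mathcal K$. In either case $\kappa_\eta\in\mathcal K$, and $\kappa_\eta\to\kappa$ in total variation as $\eta\to0$.

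*Part 1: Completeness under translations.* Let $\lambda$ be a compactly supported complex measure on $I\times\mathbb R$ with
$$\int\kappa_\eta(D-y\,|\,u)\,\lambda(du,dy)=0\quad\text{for every Borel set }D.\tag{8}$$
Take $D=b_j+D_0$ with $D_0$ bounded. For large $j$, (8) becomes
$$\eta q_j\int r_j(u)\mathbf 1_{D_0}(y)\,d\lambda+O(q_j/j)=0 .$$
Divide by $q_j$ and let $j\to\infty$ along indices with $r_j$ fixed. Since the $r_j$ span the polynomials, $\lambda=0$. Measures concentrated on $y=0$ give Condition 1.

*Part 2: Identifiability.* Let the true kernel be $\kappa_\eta$, and consider a competitor with the same observed law. For $\psi\in\Psi_{\tilde\nu}$, let $\lambda$ be the image of $\psi(t)\nu(t-u)\,dt\,\mu(du)$ under $(u,t)\mapsto(u,d(t))$. By (2), $\int e^{isy}\phi(s|u)\,d\lambda=0$ for all $s$. This is (8), so $\lambda=0$.

Thus $\tilde\nu$ divides $f=p\mathbf 1_D$ for every set $D=\{t\in S:d(t)\in D_0\}$ with $D_0$ Borel. Because $f\ge0$, Lemma 1(c) gives
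$$\|f\|_2\le C\|\Pi_{\tilde\nu}f\|_2\le C\|f\|_1\le C\operatorname{Leb}(D)^{1/2}\|f\|_2 .$$
Each such $D$ therefore has measure zero or measure at least a fixed $c>0$. A nonconstant continuous $d$ would produce infinitely many disjoint nonempty open sets of this form inside $S$. Hence $d$ is constant. $\square$

### 3.2. Estimation

Fix $\beta,K>0$. Let $\mathbb H$ be a set of functions on $J$, closed in the supremum norm, whose $\beta$-Hölder norms are at most $K$. Such a set is compact. The rate also requires smoothness of the confounding.

**Assumption 3.** For every $s$, $J$ can be partitioned into at most $K$ intervals on each of which $F(\cdot,s)$ has $\beta$-Hölder norm at most $K(1+|s|)^K$.

> **Remark.** For $\beta\le1$, this holds for large $K$ and every kernel as soon as $U$ has a bounded density, because $\nu$ has bounded variation. For general $\beta$, it holds for large $K$ if $\nu$, the density of $U$, and $\phi(s|\cdot)$ are $\beta$-Hölder on their intervals, with norms growing polynomially in $|s|$. Indeed, the limits of the integral defining $F$ are piecewise affine in $t$.

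**Lemma 6.** *Given $N$ independent observations, there is an estimator $\hat Q$ with $\mathbb E\|\hat Q-Q\|_2^2\le CN^{-2\beta/(2\beta+1)}$, uniformly over admissible SCMs satisfying Assumption 3 with $h\in\mathbb H$.*

Among admissible SCMs with curve in $\mathbb H$, choose one that minimizes $\|\tilde Q-\hat Q\|_2$ to within $1/N$, and let $\hat h$ be its curve. The choice can be made measurably from a countable family with dense $\tilde Q$. This estimator uses only $J$, $\mathcal N$, $\mathbb H$, $\beta$ and $K$.

**Theorem 4.** *Suppose Conditions 1 and 2 hold, and every $h\in\mathbb H$ is identifiable among admissible SCMs with curves in $\mathbb H$. There are a neighborhood $\mathcal U$ of $\kappa$ in $\mathcal K$ and a constant $C$ such that:*

*(a) Inequality (4) holds for every kernel in $\mathcal U$ and all $h,\tilde h\in\mathbb H$, with no restriction on oscillation.*

*(b) For every kernel in $\mathcal U$ satisfying Assumption 3, and every $N$,*
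$$\sup_{h\in\mathbb H}\mathbb E\big[\operatorname{err}(h,\hat h)^2\big]\le C\,N^{-2\beta/(2\beta+1)} .$$

**Intuition.** Estimating $Q$ requires smoothing in the treatment coordinate only. The Lipschitz bound transfers that one-dimensional rate to the curve.

*Proof.* If (a) fails, there are $\kappa_n\to\kappa$, curves $h_n\in\mathbb H$, and competitors with $\operatorname{err}(h_n,\tilde h_n)>n\|Q_n-\tilde Q_n\|_2$. The left side is bounded, so $\|Q_n-\tilde Q_n\|_2\to0$. Along a subsequence, $h_n\to h$ and $\tilde h_n\to\tilde h$ uniformly, and the competing noise densities converge in $\mathcal N$. Then $\tilde Q_n\to Q$, where $Q$ belongs to the SCM with curve $h$ and kernel $\kappa$.

Along a further subsequence, the characteristic functions of $(\tilde T_n,\tilde O_n)$ converge almost everywhere to that of $(T,O)$. Integrating against Schwartz functions shows that the laws converge weakly. The variables $\tilde U_n$ are uniformly bounded and the $\tilde W_n=\tilde O_n-\tilde h_n(\tilde T_n)$ are tight. A weak limit of $(\tilde U_n,\tilde W_n)$ therefore defines an admissible SCM with curve $\tilde h$ and the law of $(T,O)$.

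By identifiability, $h-\tilde h$ is constant on $S$. So the oscillation of $h_n-\tilde h_n$ on $S$ tends to zero, contradicting Theorem 1. This proves (a).

The true SCM is a candidate in the definition of $\hat h$. The selected SCM thus satisfies $\|\tilde Q-Q\|_2\le2\|\hat Q-Q\|_2+1/N$. Part (a) and Lemma 6 give (b). $\square$

**Corollary 1.** *Let $\mathbb H$ be the whole Hölder ball. In each of the following cases, the curve is identifiable within $\mathbb H$ and, under Assumption 3, $\hat h$ attains the rate of Theorem 4(b).*

*(a) The marginals are as in Theorem 3, and the kernel belongs to a certain open dense subset of $\mathcal K$.*

*(b) Conditions 2 and 3 hold, with $V=g(U)$ for a continuous $g$.*

*Proof.* For (a), take the union of the open neighborhoods that Theorem 4 provides around the kernels of Theorem 3. For (b), combine Theorem 2, Lemma 5 and Theorem 4. $\square$

> **Remark.** The rate cannot be improved over the Hölder ball when $W$ has an independent Gaussian summand, as it does under Condition 3. Revealing $U$ and the rest of $W$ leaves ordinary Gaussian regression, whose minimax rate is $N^{-\beta/(2\beta+1)}$ (Stone, 1982). Using mean-zero bumps inside $S$ in that lower bound makes the free constant irrelevant. In the setting of Corollary 1(b), observing the confounders would therefore not improve the rate.

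**§ Discussion**

One edge is not enough for Theorem 1, even with completeness and a known noise law.

**Proposition 1.** *Let $\epsilon$ be standard exponential, $U$ uniform on $[0,1]$, and $W=U+\epsilon_O$ with $\epsilon_O$ independent and standard logistic. Then Condition 1 holds. Yet for every $C^1$ function $d$ compactly supported in $(0,1)$ with $|d'|\le1$, an SCM with the same noise law and curve $h-d$ has the same observed distribution.*

*Proof.* Completeness follows from the remark after Condition 1. The logistic density $q$ satisfies $|q'|\le q$, so $q(w-u)\le e^{|t-u|}q(w-t)$. For $0\le t\le1$, the density of $(T,W)$ is $f(t,w)=\int_0^te^{-(t-u)}q(w-u)\,du$, and hence $|\partial_wf|\le f\le q(w-t)$.

The density of $(T,W+d(T))$ is $\tilde f(t,w)=f(t,w-d(t))$. It satisfies
$$(1+\partial_t)\tilde f=\mathbf 1_{[0,1]}(t)\,q(w-d(t)-t)-d'(t)\,\partial_wf(t,w-d(t))\ge0 .$$
So $\tilde f$ is the convolution, in $t$, of the exponential density with a probability density. Take the latter as the law of $(\tilde U,\tilde W)$. $\square$

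The results have limits. The effect must be additive and the treatment bounded, so they do not subsume the linear theory of Li et al. (2026). Completeness excludes the case of no confounding, and the constants depend on the confounding mechanism. In the example after Theorem 1, $\rho$ must shrink with $|b|$. Genericity is topological and gives no bound on these constants. Finally, we make no claim about the computational cost of $\hat h$, and we report no experiments.

## 4. Related Work

To our knowledge, no published result attains the regression rate for a nonparametric curve from a confounded treatment–outcome pair alone.

**§ No auxiliary variables.** Li et al. (2026) pose the question studied here. Lewbel et al. (2024) identify a linear triangular system without instruments, and Ebbes et al. (2005) treat part of a regressor as a latent discrete instrument. Both concern linear effects. Janzing et al. (2009) study a nonlinear confounder in the absence of a direct effect. Li, Shen and Pan (2024) identify nonlinear models with correlated Gaussian errors under a sublinear growth restriction. Pham et al. (2026) orient some confounded nonlinear edges with the help of other observed variables.

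**§ Instruments, proxies and covariates.** Nonparametric curves can be recovered from observed instruments (Newey et al., 1999; Newey & Powell, 2003) or proxies (Miao et al., 2018; Vollmer et al., 2026). Our use of completeness comes from this literature. Chen et al. (2014) show that an injective linearization need not give local identification in nonlinear ill-posed problems, which is why Part 4 of the proof of Theorem 1 is needed. Jin et al. (2025) exploit independent non-Gaussian treatment noise to estimate a slope when the confounders are observed.

**§ Analytic tools.** Independence of the fractional part under uniform noise is the classical dither principle (Schuchman, 1964). Zeros of transforms underlie the incompleteness of location families (Mattner, 1993) and deconvolution with unknown noise (Gassiat et al., 2022). Zero asymptotics as in Lemma 1(a) go back to Titchmarsh (1926). Theorem 1 follows the compactness–uniqueness pattern of elliptic theory (Peetre, 1961). Lemma 5 is a version of the Gaussian mixture theorem of Bruni and Koch (1985), and Lemma 6 is a standard minimum-contrast bound (Birgé & Massart, 1998).

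## 5. Conclusion

For a bounded treatment with edged noise, recovering an additive dose–response curve without auxiliary variables is locally well-posed under completeness and known or separated noise. In the settings of Corollary 1, the curve is also unique within a Hölder ball and, under matching smoothness, can be estimated at the rate of unconfounded regression. Extending the result to unbounded confounding and constructing a practical algorithm remain open.

## A. Proofs of Lemmas

**Proof of Lemma 1.** Two integrations by parts give, uniformly over edged densities,
$$zM_\nu(z)=\nu(\ell)e^{\ell z}-\nu(0)+r(z),\qquad|r(z)|\le C\,\frac{1+e^{\ell\operatorname{Re}z}}{|z|}.\tag{9}$$
The main term equals $\nu(0)(e^{\ell(z-\zeta_j)}-1)$. On the circle $|z-\zeta_j|=a/|j|$, for large $|j|$, its modulus is at least $ca/|j|$, whereas $|r|\le C/|j|$. Taking $a$ large, Rouché's theorem proves (a).

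We have $M_f(\zeta_j)=\int_0^\ell(\Pi_\nu f)(t)e^{2\pi ijt/\ell}dt$, so the equality in (b) is Parseval's identity. The sum defining $\Pi_\nu f$ has boundedly many nonzero terms with bounded weights, which gives the first inequality. On any fixed vertical strip, $|M_f|+|M_f'|\le C\|f\|_1$. Together with (a), this gives the second.

If $\nu$ divides $f$, then $M_f(z_j)=0$. Hence $|M_f(\zeta_j)|\le C\|f\|_1/(1+|j|)$ for all $j$, and summing squares proves (c). $\square$

**Proof of Lemma 2.** (a) Consider the squares centered at zero with half-side $(2j+1)\pi/\ell$. On their horizontal sides $e^{\ell z}$ is negative, and on their vertical sides one of the two main terms in (9) dominates. Thus $|M_\nu(z)|\ge c(1+e^{\ell\operatorname{Re}z})/|z|$ on their boundaries for large $j$.

Approximating $f$ in $L^1$ by smooth functions supported in $(0,\ell)$ shows that $|M_f(z)|=o(1+e^{\ell\operatorname{Re}z})$ as $|z|\to\infty$. So the entire function $M_f/M_\nu$ is $o(|z|)$ on these boundaries. By Cauchy's estimates it is constant.

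(b) The zeros $\tilde z_j=\tilde x+2\pi ij/\tilde\ell+o(1)$ of $M_{\tilde\nu}$ are zeros of $M_\nu$. By (9), $e^{\ell\tilde z_j}\to\nu(0)/\nu(\ell)$. Taking ratios of consecutive terms gives $e^{2\pi i\ell/\tilde\ell}=1$. Thus $\ell/\tilde\ell$ is a positive integer less than two, so the widths agree. Part (a), applied to $\tilde\nu$, completes the proof. $\square$

**Proof of Lemma 3.** Apply (9) to the density of $U-u_-$. Its two main terms have equal modulus only when $\operatorname{Re}z$ equals its tilt, which differs from $x$. Hence $|M_\mu(z)|\ge c/|z|$ on $\Omega_{A_0}$ for large $A_0$. One integration by parts gives $|\mathbb E[k(U)e^{zU}]|\le C_k/|z|$ there. For the last claim, take $k(u)=\phi(\cdot|u)$ and note that $\Omega_A$ shrinks as $A$ grows. $\square$

**Proof of Lemma 4.** (a) Integrability follows from
$$\iint\frac{|g(t)|}{p(t)}\,\nu(t-u)\,dt\,\mu(du)=\|g\|_1 .$$
For $\psi\in\Psi_{\tilde\nu}$, put $k_\psi(u)=\int\psi(t)(g/p)(t)\nu(t-u)\,dt$, which is $\mu$-integrable. By Fubini's theorem, $\int\psi g\Phi=0$ says that $\int\phi(s|u)k_\psi(u)\mu(du)=0$ for almost every $s$. By continuity this holds for all $s$. Condition 1 gives $k_\psi=0$ $\mu$-almost everywhere, and $\Psi_{\tilde\nu}$ is countable.

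(b) Otherwise there are $\ell_n\to\ell$, $t_n\in[0,\ell_n)$ and unit vectors $a^n$ with $\sum_ka_k^n\Phi(t_n+k\ell_n)\to0$. Along a subsequence, the finite index set is fixed, $t_n\to t$, $a^n\to a\neq0$, and each $\pi_{t_n+k\ell_n}$ converges weakly to a probability measure $\pi^k$ on $I$. Continuity of the kernel and Condition 1 give $\sum_ka_k\pi^k=0$.

The measure $\pi^k$ is supported in the window $[t+(k-1)\ell,\,t+k\ell]$, and it dominates $B^{-2}\mu$ on the interior of that window. If this interior meets $I$, then $\pi^k$ charges it and no other $\pi^{k'}$ does, so $a_k=0$. Each remaining $\pi^k$ is $\delta_{u_-}$ or $\delta_{u_+}$, and each of these occurs for at most one $k$. Hence $a=0$, a contradiction. $\square$

**Proof of Lemma 5.** Put $v=\sigma^2$, and suppose $\int e^{isg-s^2v/2}d\lambda=0$ for all real $s$, hence for all complex $s$. Fix $u_0\in I$ and $v_0=v(u_0)$. Define the integrable function
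$$\chi(w)=\int_{\{v>v_0\}}\frac{1}{\sqrt{2\pi(v-v_0)}}\exp\Big(-\frac{(w-g)^2}{2(v-v_0)}\Big)\,d\lambda .$$
Its Fourier transform is
$$\int_{\{v>v_0\}}e^{isg-s^2(v-v_0)/2}\,d\lambda=-\int_{\{v\le v_0\}}e^{isg-s^2(v-v_0)/2}\,d\lambda .$$
The left side is bounded by $Ce^{C|s|}$ when $\operatorname{Re}s^2\ge0$, and the right side is when $\operatorname{Re}s^2\le0$. The transform is therefore entire of exponential type and bounded on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $\chi$ has compact support.

Let $w_0\ne g(u_0)$ be real. For $u$ near $u_0$ and complex $w$ near $w_0$, $\operatorname{Re}(w-g(u))^2$ is bounded below by a positive constant. For the other $u$ in the integral, $v-v_0$ is bounded below. The integrand is thus uniformly bounded near $w_0$, so $\chi$ is analytic on both half-lines of $\mathbb R\setminus\{g(u_0)\}$. Having compact support, it vanishes on both.

Integrating $\chi$ gives $\lambda(\{v>v(u_0)\})=0$ for every $u_0$. Also $\lambda(I)=0$, and $v$ is strictly monotone. Hence $\lambda=0$. $\square$

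**Proof of Lemma 6.** There is $K'$, depending only on $K$, $\beta$ and $J$, such that $Q_s=Q(\cdot,s)$ is piecewise $\beta$-Hölder with at most $K$ pieces and norm at most $R_s=K'(1+|s|)^{K'}\ge1$. A unit Hölder ball on an interval has $\delta$-entropy $O(\delta^{-1/\beta})$ (Kolmogorov & Tikhomirov, 1961), and discretizing the breakpoints adds $O(\log(1/\delta))$. So this class has an $R_s\delta$-net in $L^2$ of log-cardinality at most $C\delta^{-1/\beta}$, consisting of functions bounded by $R_s$.

Let $\hat Q_s$ minimize over the net
$$\Gamma(f)=\|f\|_2^2-\frac2N\sum_{m=1}^N\operatorname{Re}\big(e^{isO_m}\overline{f(T_m)}\big),$$
whose mean is $\|f-Q_s\|_2^2-\|Q_s\|_2^2$. Let $f_*$ be the point of the net closest to $Q_s$. The centered version of $\Gamma(f)-\Gamma(f_*)$ is an average of independent terms bounded by $CR_s$, each with variance at most $4B\|f-f_*\|_2^2$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$ this centered difference has modulus at most
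$$\tfrac14\|f-f_*\|_2^2+CR_s(y+\delta^{-1/\beta})/N$$
for all $f$ in the net. On that event, $\Gamma(\hat Q_s)\le\Gamma(f_*)$ implies
$$\|\hat Q_s-Q_s\|_2^2\le3R_s^2\delta^2+CR_s(y+\delta^{-1/\beta})/N .$$
Take $\delta=N^{-\beta/(2\beta+1)}$, integrate the tail bound over $y$, and then integrate over $s$ against $\gamma$. $\square$
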